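\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Poly-time universality of deep learning up to the Shannon limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much Gaussian noise SGD can absorb while remaining a universal poly-time learner. Take a neural net with $n$ inputs and $p$ weights, trained with batch size $m$, learning rate $\gamma$, gradients clipped at $A$, and noise of variance $\sigma^2$ on every weight at every step. The answer depends on the single number $\SNR=p\gamma^2A^2/(m\sigma)^2$.

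(1) {\it SGD is universal when $\SNR\ge(2\ln 2+\epsilon)n$.} Every poly-time learning algorithm can be emulated by a ReLU net, for every polynomial choice of the hyperparameters that meets this condition and has $p$ large enough.

(2) {\it SGD is not universal when $\SNR\le(2\ln 2-\epsilon)n$.} Whatever the architecture, initialization and loss, learning parities takes exponentially many samples.

Abbe and Sandon proved universality for batch size one and a small inverse-polynomial noise. Results (1) and (2) give the largest admissible Gaussian noise, with its leading constant, at every polynomial batch size. We also describe what happens below the threshold: for batch size one and at least polylogarithmic $\SNR$, noisy SGD has the power of a learner that keeps $(1\pm\epsilon)\SNR/(2\ln2)$ bits of each sample.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Context and this paper}

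Abbe and Sandon \cite{AS} proved that stochastic gradient descent (SGD) on poly-size neural nets is a universal learning method. Given any poly-time learning algorithm, they construct a net that reaches the same accuracy when trained on one sample per step. The construction survives perturbations of size $1/(n^2T)$ per weight and per step, where $n$ is the input dimension and $T$ is the number of steps. At this level, the noise accumulated over the entire run vanishes. In the other direction, they showed that gradient descent with Gaussian noise cannot learn parities once the batches are large compared with the number of steps. Abbe, Kamath, Malach, Sandon and Srebro \cite{AKMSS} later extended universality to mini-batches, provided that the error in each gradient coordinate is smaller than what one sample can contribute to it.

These results do not say at which noise level universality ends. This paper finds that level for the model of noisy gradient descent in \cite{AS}.

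(i) Universality holds as long as the standard deviation of the noise is at most $(1-\epsilon)\sigma_*$, where
\begin{equation}\label{sigmastar}
\sigma_*=\frac{\gamma A}{m}\sqrt{\frac{p}{2n\ln 2}} .
\end{equation}
Here $p$ is the number of weights, $m$ the batch size, $\gamma$ the learning rate and $A$ the clipping range. In particular, any polynomial amount of noise is tolerated at any polynomial batch size. The noise on each weight may exceed the largest possible gradient step by a factor $n^{100}$.

(ii) Universality fails once the noise is at least $(1+\epsilon)\sigma_*$. No net with $p$ weights then learns parities in subexponentially many steps, even with batch size one.

(iii) The threshold is one instance of a conversion between noise and information. Each bit that SGD retains from a sample costs $2\ln 2$ in signal-to-noise ratio.

\subsection{Problem formulations and learning objectives}

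Let $\X=\{\pm1\}^n$. Samples $z=(x,y)$ are drawn independently from a distribution $P$ on $\X\times\{\pm1\}$. A learning procedure outputs a random predictor $\hat F:\X\to\{\pm1\}$, and its accuracy is $\pp\{\hat F(X)=Y\}$ for a fresh $(X,Y)\sim P$. We use a strong objective in the positive result and a weak one in the negative result.
\begin{itemize}
\item One procedure {\it $\delta$-emulates} another if, for every $P$, the laws of their predictors are within total variation distance $\delta$. Their accuracies then differ by at most $\delta$.
\item In the setting of \cite{AS}, a function $F$ is drawn from $P_\F$, the inputs are drawn from $P_\X$, and $y=F(x)$. A procedure {\it fails to learn} $(P_\X,P_\F)$ if its accuracy, averaged over $F$, is at most $1/2+o(1)$.
\end{itemize}
A positive quantity is called {\it polynomial} if it lies between $n^{-c}$ and $n^c$ for a constant $c$. Asymptotic statements are for all large enough $n$, and $\delta<1$ throughout. In claims about construction time, the hyperparameters are given as rationals.

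\subsection{Informal results: signal-to-noise ratio and the Shannon limit}

One sample can move the weight vector by at most $\gamma A\sqrt p/m$ in Euclidean norm. Comparing this with the noise in one direction gives
\begin{equation}\label{snr}
\SNR:=\frac{p\,\gamma^2A^2}{m^2\sigma^2}.
\end{equation}
Reliable communication through Gaussian noise of unit variance needs energy $2\ln2$ per bit \cite{Sha}, and a sample has $n+1$ bits. This suggests the threshold $\SNR=2n\ln 2$, which is \eqref{sigmastar}.

Neither side of the threshold follows from channel coding alone. A learner need not recover any sample, so it could conceivably succeed below the threshold by pooling partial information from many samples. Above the threshold, SGD lacks most of what an ordinary receiver has. It sees the new weights but not the old ones, so it never observes the update itself. It has no noiseless memory and no clock. The $m$ samples of a batch transmit at once, and cannot coordinate. Finally, \eqref{snr} counts every weight, so almost all weights must carry the message at almost full amplitude, and the same weights must be reused for each sample. We show that none of these obstacles changes the constant.

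\section{Results}

\subsection{Definitions and models}

\begin{definition}
A ReLU net is a weighted directed acyclic graph with $n$ input vertices, a constant vertex of value $1$, and an output vertex. The preactivation of any vertex with predecessors is the weighted sum of their values. A hidden vertex takes the positive part of its preactivation as its value. The output $f_W(x)$ is $\alpha$ times the preactivation of the output vertex, where $\alpha>0$ is a fixed scale and $W$ is the vector of weights. The predictor is $\sgn f_W$.
\end{definition}

\begin{definition}[Noisy SGD]\label{sgd}
For a net with at most $p$ edges, noisy SGD computes
\begin{equation}\label{update}
W^{(t)}=W^{(t-1)}-\frac{\gamma}{m}\sum_{j=1}^m\big[\nabla \mathcal L(W^{(t-1)};z_{t,j})\big]_A+\sigma\zeta^{(t)},\qquad t=1,\dots,T.
\end{equation}
Here the $z_{t,j}$ are fresh samples, the $\zeta^{(t)}$ are independent standard Gaussian vectors, and $\mathcal L(W;x,y)=(f_W(x)-y)^2$. The clipping $[\cdot]_A$ is any measurable map that fixes the vectors with all coordinates in $[-A,A]$ and whose values have Euclidean norm at most $A\sqrt p$.
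\end{definition}

Coordinatewise clipping gives the noisy GD with batches of \cite{AS}. Projection on the ball of radius $A\sqrt p$ is also covered. All weights are trained, and all receive noise. Any convention may be used at points where the loss is not differentiable.

\begin{definition}
A $b$-bit learner draws a random string $\omega$ and then receives samples $z_1,\dots,z_s$. Of the $i$th sample it keeps only
\[
v_i=Q(\omega,v_1,\dots,v_{i-1};z_i)\in\{0,1\}^b .
\]
Its predictor is $x\mapsto H(\omega,v_1,\dots,v_s;x)$. It is poly-time if $s$ and the length of $\omega$ are polynomial and $Q,H$ are computable in time polynomial in $n$.
\end{definition}

Every poly-time learning algorithm is a poly-time $(n+1)$-bit learner, since it can keep each sample whole.

\subsection{Positive results}

\begin{theorem}\label{pos}
Let $\epsilon>0$ and let $\cA$ be a poly-time $b$-bit learner with $b\ge(\ln n)^4$. There is a polynomial $p_0$ such that the following holds. Let $p,m,\gamma,A,\sigma,\delta$ be polynomial, with $p\ge p_0(n)$ and
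\[
\SNR\ge(2\ln2+\epsilon)\,b .
\]
Then there are a ReLU net with at most $p$ edges and a polynomial $T$ such that $T$ steps of noisy SGD on this net $\delta$-emulate $\cA$.

In particular, every poly-time learning algorithm can be emulated when $\SNR\ge(2\ln2+\epsilon)n$.
\end{theorem}

\begin{remark}\label{extras}
The proof gives more. The net is constructed in polynomial time, its initial weights are polynomially bounded, and $\alpha$ is polynomial. The number of steps depends only on $\cA$, $m$ and $\delta$. With probability at least $1-\delta$, no gradient is ever clipped. Unlike in \cite{AS}, no random bits are appended to the inputs.
\end{remark}

Given any polynomial $m,\gamma,A,\sigma$, the hypotheses for universality hold with
\[
p=\max\big\{p_0(n),\,\lceil 2n(m\sigma/\gamma A)^2\rceil\big\}.
\]
This is the claim that every polynomial noise level is tolerated.

\subsection{Negative results}

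\subsubsection{SGD below the Shannon limit}

For a pair $(P_\X,P_\F)$, write $\langle f,h\rangle=\E_{X\sim P_\X}f(X)h(X)$ and
\[
\lambda:=\sup_{\langle h,h\rangle\le1}\E_{F\sim P_\F}\langle F,h\rangle^2 .
\]
This is the alignment of \cite{AB}, taken with respect to $P_\F$. The cross-predictability of \cite{AS} is $\CP_\infty=\E_{X,X'}(\E_FF(X)F(X'))^2$. Cauchy--Schwarz in $(X,X')$ gives $\lambda\le\CP_\infty^{1/2}$.

\begin{theorem}\label{neg}
Run \eqref{update} on any model with at most $p$ parameters, with any loss and any initialization independent of $F$. Let $\hat F$ be any predictor determined by $W^{(T)}$. If $\SNR\le2\ln(1/\lambda)$, then
\[
\pp\{\hat F(X)=F(X)\}\le\frac12+(mT+1)\exp\Big(-\frac14\big(\sqrt{2\ln(1/\lambda)}-\sqrt{\SNR}\big)^2\Big).
\]
\end{theorem}

Parities are learnable in polynomial time and have $\lambda=2^{-n}$; see Section \ref{examples}. Theorems \ref{pos} and \ref{neg} therefore match.

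\begin{corollary}\label{threshold}
Fix $\epsilon\in(0,1)$, let the hyperparameters be polynomial, and define $\sigma_*$ by \eqref{sigmastar}.
\begin{enumerate}
\item If $\sigma\le(1-\epsilon)\sigma_*$, then noisy SGD emulates any given poly-time learning algorithm in polynomially many steps, provided that $p$ exceeds a polynomial depending only on that algorithm and on $\epsilon$.
\item If $\sigma\ge(1+\epsilon)\sigma_*$, then for some $c=c(\epsilon)>0$, noisy SGD run for at most $e^{cn}$ steps has accuracy at most $1/2+e^{-cn}$ on parities.
\end{enumerate}
\end{corollary}

\subsubsection{SGD as a learner with few bits per sample}

For batch size one, Theorem \ref{pos} has a converse that applies to every learning problem.

\begin{theorem}\label{sim}
Let $\epsilon>0$ and $m=1$, and let $p,\gamma,A,\sigma,T,\delta$ be polynomial. For any model, loss and initialization, $T$ steps of noisy SGD are $\delta$-emulated by a $b$-bit learner with $T$ samples and
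\[
b\le(1+\epsilon)\frac{\SNR}{2\ln2}+O(\log n).
\]
The random string of this learner consists of real Gaussian and uniform variables. The learner performs polynomially many operations on real numbers and evaluations of the model and its clipped gradient.
\end{theorem}

\subsection{Proof techniques: truncation, dirty paper coding and register machines}

{\bf Negative results.} As in \cite{AS}, we compare training on true labels with training on junk labels. We change one sample at a time, so the whole noise of a step is available to hide that sample. Truncating the Gaussian likelihood ratio before taking second moments gives the exact constant. The same truncation yields the sampler in Theorem \ref{sim}.

{\bf Positive result.} The general plan comes from \cite{AS,AKMSS}: a circuit inside the net reads some of the weights and steers their gradients. Three further ingredients are needed to reach the threshold.

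First, the net knows the current weights when it writes, although it will have lost them when it reads. This is the situation of dirty paper coding. We build a code that overwrites an arbitrary state with an arbitrary message in one step, at energy $2\ln2+\epsilon$ per bit and with a fixed amplitude bound on each coordinate.

Second, we describe an abstract machine with noisy registers. It isolates one sample of a batch by hashing and writes it with this code. It then rewrites the message at every step while copying it slowly to weak registers, which use almost none of the energy.

Third, we realize each register as the normalized sum of the weights of a complete bipartite graph. These graphs contain almost all the edges of the net, so the controlling circuit does not affect the constant.

\section{Related literature}

\subsection{Universality of gradient descent}

Theorem \ref{pos} improves on the noise tolerance of \cite[Theorem 2]{AS} for Gaussian noise. On the negative side, the bound of \cite[Theorem 3 and Corollary 1]{AS} on the accuracy reads, in our notation,
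\[
1/2+mT\sqrt{\SNR}\,(1/m+\CP_\infty)^{1/4}.
\]
It is informative only if $\SNR<T^{-2}m^{-3/2}$, whereas Theorem \ref{neg} applies to parities up to $\SNR=(2\ln2-\epsilon)n$. The lower bound for single-sample SGD in \cite[Theorem 6]{AS} assumes a perturbed initialization and bounds on three derivatives of the loss. Theorem \ref{neg} needs neither.

The closest later work is \cite{AKMSS}, where gradients in $[-1,1]^p$ are rounded to precision $\rho$, with adversarial rounding errors. There, SGD emulates all sample-based learners if $m\rho<1/8$, and is no stronger than statistical queries \cite{Kea} if $m\rho^2=\omega(\log n)$. In our units, the first condition corresponds to errors of order $\gamma A/m$ per weight. The level $\sigma_*$ is larger by a factor of order $\sqrt{p/n}$, which may be any polynomial. The two error models differ, and we make no claim about adversarial rounding.

Restrictions on the architecture and initialization lead to other limitations \cite{AB,BS}. Here both may be designed freely, as in \cite{AS,AKMSS}.

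\subsection{Learning with limited information per sample}

Learners that keep $b$ bits per sample were studied by Steinhardt, Valiant and Wager \cite{SVW}, who showed that parities need $b=\Omega(n)$ or exponentially many samples. Locally private learners also need exponentially many samples for parities \cite{KLNRS}. Theorem \ref{neg} is a Gaussian counterpart of these results with a sharp constant. Truncating likelihood ratios is a standard tool \cite{HV}. The proof of Theorem \ref{sim} uses rejection sampling with shared randomness \cite{HJMR,FT}, applied blockwise as in \cite{HPH}.

\subsection{Coding with known interference}

Costa \cite{Cos}, building on Gel'fand and Pinsker \cite{GP}, showed that Gaussian interference known to the sender does not reduce the capacity of a Gaussian channel. Arbitrary interference is treated in \cite{ESZ} using shared randomness, and the energy per bit is treated in \cite{LV}. We need a version with an arbitrary state, no shared randomness, amplitude bounds and efficient algorithms, and we prove it in Lemma \ref{code}. That proof combines random binning \cite{GP}, Ahlswede's method for removing shared randomness \cite{Ahl}, and concatenation. Isolation by pairwise independent hashing is from \cite{VV}. A different procedure for extracting samples from batches, one bit at a time, is given in \cite{AKMSS}.

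\section{Some functions at the threshold}\label{examples}

In this section $P_\X$ is uniform. If $P_\F$ is uniform on $N$ orthonormal functions, then $\lambda=1/N$ by Bessel's inequality.

\subsection{Parities}

The $2^n$ parities are orthonormal, and Gaussian elimination learns them in polynomial time. Since $\SNR=2n\ln2\cdot(\sigma_*/\sigma)^2$, Corollary \ref{threshold} follows from Theorems \ref{pos} and \ref{neg}.

More generally, let $(\ln n)^4\le b\le n$ and consider the parities of the first $b$ coordinates. They have $\lambda=2^{-b}$ and a poly-time $(b+1)$-bit learner. Their threshold is therefore $\SNR=2b\ln2$, at every polynomial batch size. So the constant in Theorem \ref{pos} is optimal throughout this range of $b$.

\subsection{Monomials}

A random monomial of degree $k$ has $\lambda=\binom nk^{-1}$. If $k\to\infty$ and $k\le n/2$, Theorem \ref{neg} shows that noisy SGD fails to learn it from polynomially many samples whenever $\SNR\le(2-\epsilon)\ln\binom nk$.

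\section{Proofs of negative results}

Let $\varphi$ be the standard Gaussian density, and let $L_\mu(w)=\exp(\mu\cdot w-\|\mu\|_2^2/2)$, so that $L_\mu\varphi$ is the density of $\cN(\mu,I)$.

\begin{lemma}\label{trunc}
Let $\|\mu\|_2\le r$, $t\ge0$ and $K=e^{r^2/2+rt}$. Then $\int(L_\mu-\min\{L_\mu,K\})\varphi\le e^{-t^2/2}$.
\end{lemma}

\begin{proof}
The integral is at most the probability that $L_\mu(w)>K$ when $w\sim\cN(\mu,I)$. For such $w$ we have $\ln L_\mu(w)=\|\mu\|_2^2/2+\|\mu\|_2\,\xi$ with $\xi$ standard normal. This exceeds $\ln K$ only if $\xi>t$.
\end{proof}

\subsection{Proof of Theorem \ref{neg}}

Put $r=\sqrt{\SNR}$ and $t=\sqrt{2\ln(1/\lambda)}-r\ge0$. Let $P_F$ be the law of $(X,F(X))$. Let $P_\star$ be the law of a junk sample $(X,Y)$, where $Y$ is uniform and independent of $X$.

\begin{lemma}\label{one}
Let $g$ map samples to vectors of norm at most $r$. Let $Q_F$ and $Q_\star$ be the laws of $g(z)+\cN(0,I)$ for $z\sim P_F$ and $z\sim P_\star$. Then $\E_F\TV(Q_F,Q_\star)\le e^{-t^2/4}$.
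\end{lemma}

\begin{proof}
The density of $P_F$ with respect to $P_\star$ is $1+yF(x)$. Hence
\[
2\,\TV(Q_F,Q_\star)=\int\big|\E_{z\sim P_\star}[yF(x)L_{g(z)}(w)]\big|\,\varphi(w)\,dw .
\]
Let $K=e^{r^2/2+rt}$ and $\bar L_z=\min\{L_{g(z)},K\}$. By Lemma \ref{trunc}, replacing $L_{g(z)}$ with $\bar L_z$ changes the integral by at most $e^{-t^2/2}$. For fixed $w$, let $h_w(x)=\E_y[y\bar L_{(x,y)}(w)]$. Then
\[
\E_F\langle F,h_w\rangle^2\le\lambda\langle h_w,h_w\rangle\le\lambda\,\E_{z\sim P_\star}\bar L_z(w)^2\le\lambda K\,\E_{z\sim P_\star}L_{g(z)}(w).
\]
Integrating against $\varphi$ and applying Cauchy--Schwarz gives $\E_F\int|\langle F,h_w\rangle|\varphi\le\sqrt{\lambda K}$. Since $\lambda=e^{-(r+t)^2/2}$, we have $\lambda K=e^{-t^2/2}$. Thus $2\,\E_F\TV(Q_F,Q_\star)\le e^{-t^2/2}+e^{-t^2/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
Number the $mT$ samples in order of use. In the $i$th hybrid run, the first $i$ samples are drawn from $P_\star$ and the others from $P_F$.

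Compare hybrids $i-1$ and $i$. The weights $W$ before the step that uses sample $i$ have the same law in both, and are independent of $F$. Given $W$, put $g(z)=-\frac{\gamma}{m\sigma}[\nabla\mathcal L(W;z)]_A$, which has norm at most $r$. Let $\zeta$ be the noise of that step. Given $F$ and $W$, the final weights of both hybrids are obtained from $g(z_i)+\zeta$ by the same Markov kernel. By data processing and Lemma \ref{one}, the distance between the laws of the final weights is at most $e^{-t^2/4}$ on average over $F$.

Summing over $i$, the true run and the all-junk run are at average distance at most $mTe^{-t^2/4}$. In the all-junk run $\hat F$ is independent of $F$. Its accuracy is therefore $\frac12+\frac12\E\langle F,\hat F\rangle\le\frac12+\frac12\sqrt\lambda$, and $\sqrt\lambda\le e^{-t^2/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{sim}}

\begin{proof}
The learner maintains the weights $W$ as a function of $\omega$ and the bits kept so far. On a sample $z$, put $\mu=-\frac\gamma\sigma[\nabla\mathcal L(W;z)]_A$, so that $\|\mu\|_2^2\le\SNR$. It suffices to describe, with $b$ bits, a vector whose law is within $\delta/T$ of $\cN(\mu,I)$.

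Let $U$ be the isometry that repeats each coordinate $\lceil\SNR\rceil$ times and divides by $\lceil\SNR\rceil^{1/2}$. Let $p'$ be the resulting dimension. The map $U^\top$ sends $\cN(U\mu,I)$ to $\cN(\mu,I)$, so we may sample the former. Each coordinate of $U\mu$ has square at most $1$. Let $\kappa=C\ln n$ for a constant $C$. Cut the coordinates greedily into at most $\SNR/\kappa+1$ intervals, on each of which $U\mu$ has squared norm at most $\kappa+1$.

Put $t=\sqrt{2\ln(2p'T/\delta)}$ and $K=\exp((\kappa+1)/2+t\sqrt{\kappa+1})$. For each step, $\omega$ contains $\lceil2nK\rceil$ standard Gaussian vectors in $\R^{p'}$. Consider an interval, and let $\mu'$ be the restriction of $U\mu$ to it. Go through the restrictions $w$ of the Gaussian vectors, accepting each with probability $\min\{1,L_{\mu'}(w)/K\}$, using independent uniform variables from $\omega$. Keep the endpoint of the interval and the index of the first accepted vector, or an arbitrary index if there is none.

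By Lemma \ref{trunc}, each vector is accepted with probability at least $1/(2K)$. So some vector is accepted, except with probability $e^{-n}$. The accepted vector has density at least $\min\{L_{\mu'},K\}\varphi$, and its law is thus within $e^{-t^2/2}$ of $\cN(\mu',I)$. Given $\mu$, different intervals are independent. The error of the step is at most $p'(e^{-t^2/2}+e^{-n})\le\delta/T$.

The number of bits kept is at most
\[
\Big(\frac{\SNR}{\kappa}+1\Big)\Big(\frac{\kappa}{2\ln2}+O\big(\sqrt{\kappa\log n}+\log n\big)\Big),
\]
where the implied constant does not depend on $C$. A large $C$ gives the stated bound, and $K$ is polynomial.
\end{proof}

\section{Proofs of positive results: universality up to the Shannon limit}

\subsection{Overwriting a noisy memory in one step}

We use the following standard fact \cite{Jus,GI}. For every $\epsilon_1>0$ there is $\delta_0>0$ such that, for all large $b$, some binary code with $b$ message bits and length at most $(1+\epsilon_1)b$ can be encoded, and decoded from any $\delta_0$ fraction of errors, in polynomial time.

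\begin{lemma}[Overwriting code]\label{code}
For every $\epsilon>0$ there are $c,\eta_0>0$ such that the following holds for all large $b$. There are $N=O(b)$, rationals $a_1,\dots,a_N>0$ with $\sum_i a_i^2\le(2\ln2+\epsilon)b$, and poly-time maps
\[
\Enc:\mathbb Q^N\times\{0,1\}^b\to\prod_{i}[-a_i,a_i],\qquad\Dec:\mathbb Q^N\to\{0,1\}^b,
\]
with this property. Let $u\in\R^N$, $\|u'-u\|_\infty\le\eta_0$, $v\in\{0,1\}^b$ and $\xi\sim\cN(0,I_N)$. With probability at least $1-e^{-cb}$, every rational point within sup-distance $\eta_0$ of $u+\Enc(u',v)+\xi$ is decoded to $v$.
\end{lemma}

\begin{proof}
Choose $\epsilon_1>0$ and $a\le1/7$, with $1/a$ an integer, such that
\begin{equation}\label{choice}
(1+\epsilon_1)\frac{2\ln2}{1-6a}<2\ln2+\epsilon .
\end{equation}
Let $\delta_0$ be given by the fact above. We first build an inner code with a large constant length $\ell$, which carries
\[
\kappa=\big\lfloor\ell(a^2/2-3a^3)/\ln2\big\rfloor
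\]
bits. In Steps 1--3, $o(\cdot)$ refers to $\ell\to\infty$.

{\it Step 1: a contraction.} Let $S$ have density $\frac a2e^{-a|s|}$, and let $\xi_1$ be an independent standard normal. The density of $|S|$ is at most $a$, so
\begin{align*}
\E|S-a\sgn S+\xi_1|&=\E\big||S|-a+\xi_1\big|=\frac1a-a+2\,\E(a-\xi_1-|S|)_+\\
&\le\frac1a-a+a\,\E(a-\xi_1)_+^2 .
\end{align*}
Also $\E(a-\xi_1)_+^2\le\E(a+(-\xi_1)_+)^2=a^2+a\sqrt{2/\pi}+\frac12\le\frac12+a$. Hence
\[
\E|S-a\sgn S+\xi_1|\le\frac{1-a^2/2+a^3}{a}<\frac\beta a,\qquad\text{where }\beta:=1-\frac{a^2}2+2a^3<1 .
\]
A uniform point $Y$ of the $1$-norm ball of radius $\ell/a$ in $\R^\ell$ can be written as
\[
Y=\frac{\ell/a}{|S_1|+\dots+|S_{\ell+1}|}\,(S_1,\dots,S_\ell),
\]
with independent copies $S_i$ of $S$. The prefactor is positive and tends to $1$ in probability. By the law of large numbers, for an independent $\xi\sim\cN(0,I_\ell)$,
\begin{equation}\label{contract}
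\pp\big\{\|Y-a\sgn Y+\xi\|_1\le\beta\ell/a-4\big\}=1-o(1).
\end{equation}

{\it Step 2: a random codebook.} Work on the torus $(\R/(4\ell/a)\Z)^\ell$ with the $1$-norm distance. Let $V$ be the fraction of its volume taken by a ball of radius $\ell/a$. Give each of the $2^\kappa$ messages a list of $\lceil\ell/V\rceil$ independent uniform codewords.

Fix a state $u$ and a message $v$. Except with probability $e^{-\ell}$, some codeword of $v$ lies within $\ell/a$ of $u$. Let $c_v$ be the first one. Then $Y=u-c_v$ is uniform in the ball. The encoder makes the move $-a\sgn Y$, and the new state is $w=u-a\sgn Y+\xi$. Call the outcome a success if $c_v$ exists, $w$ is within $\beta\ell/a-4$ of $c_v$, and no codeword of another message is within $\beta\ell/a$ of $w$.

The codewords of the other messages are independent of $w$. The expected number of them within $\beta\ell/a$ of $w$ is at most
\[
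2^\kappa\cdot\frac{2\ell}V\cdot V\beta^\ell\le2\ell e^{-a^3\ell}=o(1).
\]
Together with \eqref{contract}, this shows that success has probability $1-o(1)$, uniformly in $(u,v)$. On success, for every point within distance $2$ of $w$, the nearest codeword belongs to $v$.

{\it Step 3: all states at once.} Call a codebook good for $(u,v)$ if success has probability at least $1-\delta_0/4$ over $\xi$. By Markov's inequality, for large $\ell$ a random codebook is good for a given pair with probability at least $1/2$. Restrict $u$ to the grid $\frac1\ell\Z^\ell$ on the torus. There are then $(4\ell^2/a)^\ell2^\kappa<2^{\ell^2}$ pairs. By a union bound over $\ell^2$ independent codebooks, we can fix $\ell^2$ codebooks such that each pair has a good one.

Put $\eta_0=1/(2\ell)$. The encoder rounds $u'$ to the grid, picks a good codebook, and makes the move of Step 2. It writes the index of that codebook in $\lceil2\log_2\ell\rceil$ extra coordinates, one bit in each. To write a bit, it moves by the difference between $u'_i$ and the nearest point $j\lceil\ln\ell\rceil$ whose integer $j$ has the parity of the bit. This move has size at most $\lceil\ln\ell\rceil$. Rounding to multiples of $\lceil\ln\ell\rceil$ recovers the whole index with probability $1-o(1)$.

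The decoder recovers the index, rounds the $\ell$ main coordinates to the grid, and returns the message of the nearest codeword. The errors in reading and rounding total at most $1/\ell$ per coordinate at each end. So the decoder's grid point is within distance $2$ of the point $w$ of Step 2. For large $\ell$, the inner code thus fails with probability at most $\delta_0/2$, for every state and message. Apart from rounding, it consists of two finite tables. Its squared amplitude bounds sum to $\ell a^2+O(\log^3\ell)$, which is $2\ln2/(1-6a)+o(1)$ per bit.

{\it Step 4: concatenation.} Encode $v$ into $b'\le(1+\epsilon_1)b$ bits with the outer code. Write these using $\lceil b'/\kappa\rceil$ copies of the inner code on disjoint coordinates. By \eqref{choice}, the bound on $\sum a_i^2$ holds for a large fixed $\ell$ and all large $b$. The copies fail independently. By Hoeffding's inequality, at most $\delta_0b'/\kappa$ of them fail, except with probability $e^{-cb}$. The outer decoder then returns $v$.
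\end{proof}

\subsection{Emulation of arbitrary algorithms with noisy registers}

\begin{definition}\label{machine}
A register machine has $d$ registers, gains $a_1,\dots,a_d\ge0$, a resolution $\eta\le1$ that is a power of $1/2$, and a program. Its state is $u\in\R^d$, initially $0$. Its reading $\bar u$ is the nearest point of $\eta\Z^d$. From $(\bar u,x)$, the program computes
\begin{itemize}
\item an output $o\in\{\pm1\}$,
\item a mode, which is either blind or selective,
\item a move $g\in\prod_i[-a_i,a_i]$.
\end{itemize}
A sample $(x,y)$ is active if the mode is blind or if $y\ne o$. In each step the machine receives $m$ fresh samples and makes the update
\[
u\leftarrow u+\sum_{j:\ (x_j,y_j)\ \mathrm{active}}g(\bar u,x_j)+\xi,\qquad\xi\sim\cN(0,I_d).
\]
Its predictor is $x\mapsto o(\bar u,x)$, and its energy is $\sum_ia_i^2$.
\end{definition}

The running time of a program refers to readings with at most $n$ binary digits per register.

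\begin{lemma}[Emulation by a register machine]\label{emul}
Let $\epsilon$ and $\cA$ be as in Theorem \ref{pos}, and let $m,\delta$ be polynomial. There are polynomial $T,\eta_1$ and gains of energy at most $(2\ln2+\epsilon)b$ such that, for every polynomial resolution $\eta\le\eta_1$, some program $\delta$-emulates $\cA$ in $T$ steps. The number of registers and the running time of the program are bounded by a polynomial that depends only on $\cA$ and $\epsilon$.
\end{lemma}

\begin{proof}
Append one fresh random bit to each $v_i$, and begin with enough dummy rounds to collect $\omega$ in this way. Then $\cA$ forms $s$ messages of $b+1$ bits,
\[
v_i=\big(Q(v_1,\dots,v_{i-1};z_i),\,r_i\big),
\]
with independent uniform bits $r_i$, and it predicts $H(v_1,\dots,v_s;x)$.

{\bf Parameters.} Let $m'$ be the power of two in $[2m,4m)$. Let $q$ be the largest power of $1/2$ that is at most $\delta/(8sm^2)$. Put
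\begin{gather*}
\pi_0=\frac{mq}{2m'^2},\qquad T_1=\lceil2n/\pi_0\rceil,\qquad d_s=s(b+1),\\
\tau=\max\{2T_1+1,\ 32sn^2d_s^2\},\qquad T=2s\tau,\qquad\Delta=\lceil(\ln n)^{4/3}\rceil .
\end{gather*}
All of these are polynomial, and $n\sqrt T\le\tau/(4d_s)$.

{\bf Registers.} There are four kinds.
\begin{enumerate}
\item {\it Channel registers.} These are given by Lemma \ref{code} for $b+1$ bits, with $\epsilon/2$ in place of $\epsilon$. Their reading is $\bar u_{\rm ch}$.
\item {\it Storage registers.} There are $s$ slots of $b+1$ registers, each of gain $1/d_s$. Such a register represents the bit $1$ if its reading exceeds $\tau/(2d_s)$, and $0$ otherwise.
\item {\it Control registers.} These have gain $2\Delta$. The content of such a register is its reading divided by $\Delta$ and rounded to an integer. One of them holds a count $C\in\{0,\dots,m\}$. The others hold the binary digits of a guess $G<m'$, an index $i\le s$ and a timer less than $\tau$. A digit is $1$ when the content is nonzero.
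\item {\it Coin registers.} These have gain $0$. Each supplies one bit per step, the parity of its reading divided by $\eta$. The bits specify two integers $\nu,\nu'\in\{0,\dots,m'-1\}$, an affine map $h:\mathbb F_2^n\to\mathbb F_2^{\log_2(1/q)}$, a label $y^*$ and a bit $r$. We identify $\X$ with $\mathbb F_2^n$.
\end{enumerate}
The storage registers have energy at most $1$. The control registers have energy $O(\Delta^2\log n)=o(b)$. So the total energy is at most $(2\ln2+\epsilon)b$. Put $\eta_1=\min\{\eta_0,\delta/(4dT)\}$.

{\bf Program.} In a blind step we specify the total move, and each sample contributes $1/m$ of it. Every blind step sets every control register to an intended content $k\in\{0,\dots,m\}$. Unless stated otherwise, this is its current content. The total move is $k\Delta$ minus the reading. It has size at most $(m+1)\Delta\le2m\Delta$ when the current content is in $\{0,\dots,m\}$.

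Moves that are not specified are zero, and outputs that are not specified are $1$. Any move that would exceed its gain is truncated. The program takes the messages $v_1,\dots,v_i$ from the first $i$ slots and applies the first rule that fits.
\begin{enumerate}
\item[(a)] {\it Predict,} if $i=s$. Make a blind step with output $H(v_1,\dots,v_s;x)$.
\item[(b)] {\it Search,} if $C=0$. Unless $\nu'<\nu\le m$, make a blind step. If $\nu'<\nu\le m$, make an {\it attempt}: use the selective mode with output $-y^*$. For $h(x)\ne0$ the move is zero. For $h(x)=0$ the move is $\Delta$ on the count register, $\Delta$ times the binary digits of $\nu$ on the guess registers, and
\[
\frac1\nu\,\Enc\Big(\bar u_{\rm ch},\,\big(Q(v_1,\dots,v_i;(x,y^*)),r\big)\Big)
\]
on the channel.
\item[(c)] {\it Discard,} if $C\ne G$. Make a blind step that sets $C$ and $G$ to $0$.
\item[(d)] {\it Store,} otherwise. Let $v=\Dec(\bar u_{\rm ch})$. Make a blind step with total move $\Enc(\bar u_{\rm ch},v)$ on the channel and $v/d_s$ on slot $i+1$. If the timer is below $\tau-1$, increment it. If not, increment $i$ and set $C$, $G$ and the timer to $0$.
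\end{enumerate}
The parameters have $O(\log n)$ digits, hence at most $n$. This gives the stated bounds on the number of registers and the running time.

{\bf The coins are nearly uniform.} Given the past, a coin register has law $\cN(\mu,1)$ for some $\mu$. Shifting $\mu$ by $\eta$ exchanges the two parities and changes the law by at most $\eta$ in total variation. So each bit is within $\eta$ of uniform, given all earlier bits. The coin registers evolve independently of the samples and of the other noise, and the program uses only their parities. At a cost of $dT\eta\le\delta/4$, we may therefore assume that all coins after the first step are independent and uniform. In the first step all coins are $0$, so that step is blind.

{\bf Accepted samples have nearly the right law.} Call a sample {\it selected} if $h(x)=0$ and $y=y^*$. Call a search step {\it accepted} if it is an attempt and exactly $\nu$ samples of the batch are selected. Call it {\it clean with value $z$} if, in addition, all selected samples equal $z$. The total move on the channel is then exactly the encoding of $(Q(v_1,\dots,v_i;z),r)$.

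For $1\le k\le m$, an attempt with $\nu=k$ has probability $k/m'^2$. A given value $z$ is selected with probability $q/2$. Two given distinct values are both selected with probability at most $q^2/2$, since they must have the same label and different inputs.

Fix a batch in which $z$ occurs $N_z$ times. The step is clean with value $z$ with probability between $1-mq$ and $1$ times $(N_z/m'^2)(q/2)$. Since $\E N_z=mP(z)$,
\[
(1-mq)\,\pi_0P(z)\le\pp\{\text{clean with value }z\}\le\pi_0P(z).
\]
An accepted step that is not clean needs two distinct selected values, and then the right $\nu$. This has probability at most $(m^2q^2/4)(m/m'^2)\le\pi_0m^2q$.

It follows that a search step is accepted with probability at least $\pi_0/2$. Given acceptance, it is clean with value $z$ with probability at least $(1-2m^2q)P(z)$, and $r$ is an independent uniform bit.

Whether a step is a search step is decided before its coins and batch are drawn. So the outcomes of the successive search steps after the first step are i.i.d., and we extend them to an infinite i.i.d.\ sequence. We can couple this sequence with $\cA$ so that, except with probability $2sm^2q+se^{-n}\le\delta/4+se^{-n}$, the following holds:
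\begin{itemize}
\item[$(*)$] The first $s$ accepted search steps are clean. Their values and bits are the samples $z_1,\dots,z_s$ and the bits $r_1,\dots,r_s$ of $\cA$. The wait for each is at most $T_1$ search steps.
\end{itemize}

{\bf The noise causes no errors.} Each of the following events has probability $n^{-\omega(1)}$ over the $T$ steps.
\begin{itemize}
\item There are $\Delta$ consecutive attempts. Indeed, given the past, an attempt has probability at most $m(m+1)/(2m'^2)\le1/4$.
\item The noise on some control register, summed over at most $\Delta$ consecutive steps, exceeds $\Delta/4$ in absolute value. Each such sum does so with probability at most $2e^{-\Delta/32}$.
\item The accumulated noise on some storage register exceeds $n\sqrt T$ in absolute value.
\item After a clean search step or a store step, the channel does not decode to the message just encoded. By Lemma \ref{code}, this has probability at most $e^{-cb}$ per step, whatever the state was.
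\end{itemize}
Suppose that none of these occurs and that $(*)$ holds. We argue by induction on the steps. A blind step removes the earlier noise from each control register, up to $\eta/2$. An attempt adds an exact multiple of $\Delta$. So each control reading is within $\eta+\Delta/4<\Delta/2$ of $\Delta$ times the intended content, and no move is truncated.

An attempt with no selected sample leaves $C=G=0$. Any other attempt makes $C$ the number of selected samples and makes $G=\nu$. If it is not accepted, one discard step follows. If it is accepted, the channel holds $v_{i+1}$, and $\tau$ store steps follow. These preserve the message and add $\tau v_{i+1}/d_s$ to slot $i+1$, which receives no other moves. As $n\sqrt T\le\tau/(4d_s)$, this slot reads $v_{i+1}$ until time $T$.

Rule (a) is reached within $1+s(2T_1+\tau)\le T$ steps and applies from then on. The predictor at time $T$ is then that of $\cA$. The total error is at most $\delta/2+n^{-\omega(1)}\le\delta$.
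\end{proof}

\subsection{Noisy emulation of register machines by neural nets}

\begin{lemma}[Emulation by a net]\label{net}
There is an absolute constant $c$ with the following property. Fix $\epsilon'\in(0,1)$. Let $p,m,\gamma,A,\sigma,T,\delta,t_0$ be polynomial, and let $a_1,\dots,a_d$ be gains with
\[
\sum_ia_i^2\le(1-\epsilon')\,\SNR,\qquad p\ge(ndt_0)^c .
\]
Then there is a polynomial $\eta_2$ such that the following holds. For every register machine with these gains, polynomial resolution $\eta\le\eta_2$ and running time at most $t_0$, there is a ReLU net with at most $p$ edges on which $T$ steps of noisy SGD $\delta$-emulate $T$ steps of the machine.
\end{lemma}

\begin{proof}
We first build a reference net, with $\alpha=1$, whose gradients reproduce the moves of the machine. We then rescale it so that training cannot disturb its structure.

{\bf Registers as bundles.} Put
\[
\rho=\frac{\gamma A}{m\sigma},\qquad k_i=\Big\lceil\frac{a_i}\rho\Big\rceil+1,\qquad D=\lceil T(\gamma Ap+\sigma n)\rceil,\qquad\theta=\min\Big\{\frac Ap,\frac{\delta\sigma}{\gamma pT}\Big\}.
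\]
Since $\SNR=p\rho^2$ and $d=o(p)$,
\begin{equation}\label{count}
\sum_ik_i^2\le\big(\sqrt{(1-\epsilon')p}+2\sqrt d\big)^2=(1-\epsilon'+o(1))p,\qquad\sum_ik_i\le\sqrt{dp}=o(p).
\end{equation}
Register $i$ gets $k_i$ {\it sources} and $k_i$ {\it heads}. Each source has an edge of weight $1$ from the constant vertex. Every source is joined to every head. These $k_i^2$ edges form the {\it bundle} $E_i$, and they have initial weight $2D$. Define
\[
u_i(W)=\frac1{\sigma k_i}\sum_{e\in E_i}(w_e-2D).
\]
The noise in \eqref{update} adds an independent standard normal to each $u_i$. A {\it reader} vertex receives an edge of weight $1/(\sigma k_i)$ from each head. While the bundle weights lie in $[D,3D]$, its value is $u_i+2Dk_i/\sigma$. Later vertices can thus use any affine function of $u_i$.

Let $K=16dT/(\eta\delta)$. Call the bundle weights {\it regular} if they lie in $[D,3D]$ and each $u_i$ is at distance at least $1/K$ from $\eta(\Z+\frac12)$. We describe the behavior of the reference net for regular bundle weights.

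{\bf Gates and reading.} A {\it gate} is a vertex with value $(1-3v)_+$ or $(1-3v-3v')_+$, where each of $v,v'$ is either $0$ or at least $1$. It computes NOT or NOR. Its edges of weight $-3$ are called {\it inhibitory}. The inputs reach the gates through {\it rectifiers} $(x_j)_+$.

We have $|u_i|\le pD/\sigma$. Hence $\bar u_i=\eta(\sum_{l<B}2^l\beta_l-2^{B-1})$ for some $B=O(\log n)$ and bits $\beta_l$. We compute these bits from the top down. For bit $j$, use a {\it comparator} vertex with preactivation
\[
K\Big(u_i-\eta\Big(\sum_{l>j}2^l\beta_l+2^j-2^{B-1}-\frac12\Big)\Big).
\]
This is at least $1$ if $\beta_j=1$, and at most $-1$ otherwise. Two NOT gates turn its value into $\beta_j$. A circuit of gates then runs the program on $(\bar u,x)$, producing $o$, the mode and $g$.

{\bf Writing.} Let $R\ge2$ be a polynomial, to be chosen below. Define
\[
(f_0,\psi)=\begin{cases}(o,\,2o)&\text{in the selective mode,}\\(Ro,\,Ro)&\text{in the blind mode,}\end{cases}
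\qquad\quad J_i^*=-\frac{m\sigma^2g_i}{2\gamma\psi}.
\]
The circuit computes indicators of the four possible values of $f_0$. It also computes numbers $J_i$ with $|J_i-J_i^*|\le R^{-2}$. Each is given as a sum of $O(\log n)$ terms $\pm2^j\beta$, where the coefficients $\pm2^j$ are fixed and the bits $\beta$ are gate values.

For each such term, add a {\it product} vertex with value
\[
\big(u_i-\bar u_i+1-3(1-\beta)\big)_+ .
\]
As $|u_i-\bar u_i|\le1/2$, this value minus $\beta$ equals $\beta(u_i-\bar u_i)$. We can therefore join the product vertices and the gates to the output so that
\begin{equation}\label{output}
f=f_0+\sum_iJ_i\,(u_i-\bar u_i).
\end{equation}
Here $f_0$, $J$ and $\bar u$ are locally constant in the bundle weights. So $\partial\mathcal L/\partial w_e=2(f-y)J_i/(\sigma k_i)$ for $e\in E_i$.

Let $\chi$ be the indicator that the sample $(x,y)$ is active. Then $f_0-y=\chi\psi$ in the selective mode, and $|f_0-y-\chi\psi|=1$ in the blind mode. Moreover $|J_i|\le\Gamma/|\psi|$ for a polynomial $\Gamma\ge1$ that does not depend on $R$ or $\eta$. By \eqref{output},
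\[
|f-f_0|\le d\Gamma\eta,\qquad\big|(f-y)J_i-\chi\psi J_i^*\big|\le\frac{1+\Gamma}R+d\Gamma^2\eta .
\]
Choose $R$ large and $\eta_2$ small, both polynomial, so that $|f-f_0|\le1/4$ and
\begin{equation}\label{grad}
\Big|\frac{\partial\mathcal L}{\partial w_e}+\chi\,\frac{A\,g_i}{\rho k_i}\Big|\le\frac\theta2\qquad(e\in E_i).
\end{equation}
Here we used $m\sigma/\gamma=A/\rho$.

Apart from the $\sum_i(k_i^2+2k_i)$ edges at sources and heads, the number of edges is bounded by a fixed polynomial in $n,d,t_0$. By \eqref{count}, the net has at most $p$ edges if $c$ is large enough.

{\bf Stability.} Call an edge {\it rigid} if it is neither in a bundle nor inhibitory. Change each rigid weight by at most $\iota$, and replace each inhibitory weight by any number at most $-3$. We claim that, for a small enough polynomial $\iota$, no hidden preactivation changes sign.

In the reference net, all hidden preactivations have absolute value at least $1/2$. Proceed in topological order, and suppose that no sign has changed so far. Each earlier gate is then either $0$ or equal to the weight of its edge from the constant vertex, since a positive gate has only zero values at its inhibitory inputs. Errors therefore do not pass through gates.

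Consequently, the preactivation of the next vertex, if it is not a gate, is a signed sum of $O(p^5)$ products of at most five rigid or bundle weights. The longest path that matters goes through a source, a head, a reader and a product vertex to the output. These weights are polynomially bounded, so the preactivation changes by at most $\iota\,n^{O(1)}\le1/4$.

If the next vertex is a gate with a positive inhibitory input, then that input is at least $3/4$, and the preactivation is at most $5/4-9/4<0$. If it is a gate with no such input, its preactivation is at least $3/4$. This proves the claim.

The same sum of products gives $f$ in a neighborhood of the perturbed weights. Hence $f$ and $\nabla\mathcal L$ are polynomially bounded and change by at most $\iota\,n^{O(1)}$, and the derivatives in the inhibitory weights vanish. Fix $\iota$ so small that $\sgn f=o$ and that \eqref{grad} holds with $\theta$ in place of $\theta/2$.

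{\bf Rescaling.} Give each vertex a level:
\begin{center}
\begin{tabular}{cl}
0 & the inputs and the constant vertex,\\
1 & sources, heads, rectifiers and gates,\\
2 & readers,\\
3 & comparators and product vertices,\\
4 & the output.
\end{tabular}
\end{center}
Every rigid edge goes to a strictly higher level. Bundle edges stay in level $1$. Inhibitory edges go from a level at least $1$ to level $1$.

The actual net has the same graph and a parameter $M\ge1$. A rigid edge from level $l$ to level $l'$ starts at $M^{l'-l}$ times its reference weight. Inhibitory edges start at $-3-D$, bundle edges start at $2D$, and $\alpha=M^{-4}$. Call $W$ {\it good} if every weight is within $D$ of its initial value and the bundle weights are regular.

Divide the value of each vertex of level $l$ by $M^l$. By homogeneity of the ReLU, this turns the actual net with good weights into a perturbed reference net that computes the same function. The bundle weights are the same, the rigid weights are off by at most $D/M$, and the inhibitory weights are at most $-3$. Derivatives in the bundle weights agree in the two nets. Derivatives in the rigid weights are smaller in the actual net by a factor of at least $M$.

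No earlier choice depends on $M$. So we can take a polynomial $M\ge D/\iota$ for which the derivatives in the rigid weights are at most $A$ in absolute value. For $e\in E_i$,
\[
\Big|\frac{\partial\mathcal L}{\partial w_e}\Big|\le\frac{Aa_i}{\rho k_i}+\theta\le A\Big(1-\frac1{k_i}\Big)+\frac Ap\le A .
\]
Thus, at good weights, no gradient is clipped and the predictor is $o(\bar u,\cdot)$.

{\bf Coupling.} The initial weights are good. Except with probability $2pTe^{-n^2/2}$, all coordinates of all $\zeta^{(t)}$ are at most $n$ in absolute value, and then no weight moves by more than $D$. Given the past and the batch, each $u_i$ is normal with variance $1$. The values of its density on any translate of $\eta\Z$ sum to at most $1/\eta+1$. So it falls within $1/K$ of $\eta(\Z+\frac12)$ with probability at most $4/(K\eta)$. Therefore all of $W^{(0)},\dots,W^{(T)}$ are good, except with probability $\delta/4+n^{-\omega(1)}\le\delta/2$.

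Give the net and the machine the same batches. Suppose that the weights are good and that $u(W)$ equals the state of the machine. Given the past and the batch, both next states are Gaussian with identity covariance. A derivative of $-\chi Ag_i/(\rho k_i)$ on every edge of $E_i$ moves $u_i$ by
\[
\frac1{\sigma k_i}\cdot k_i^2\cdot\frac\gamma m\cdot\frac{\chi Ag_i}{\rho k_i}=\chi g_i ,
\]
exactly as in the machine. The true derivatives are within $\theta$ of these. So the two means differ by at most $\gamma k_i\theta/\sigma$ in coordinate $i$, and by at most $\gamma\theta\sqrt p/\sigma\le\delta/T$ in Euclidean norm. The next states can be coupled to agree, except with probability $\delta/(2T)$.

After $T$ steps, with probability at least $1-\delta$, the weights are good and the states agree. The predictors are then equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pos}]
Apply Lemma \ref{emul} with $\epsilon/2$ and $\delta/2$. It gives $T$, $\eta_1$, and gains of energy at most $(2\ln2+\epsilon/2)b\le(1-\epsilon')\SNR$, for a constant $\epsilon'>0$. The number of registers and the running time are at most a polynomial $t_0(n)$ that depends only on $\cA$ and $\epsilon$. Put $p_0=(nt_0^2)^c$.

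Apply Lemma \ref{net} with $\delta/2$, and take a polynomial resolution $\eta\le\min\{\eta_1,\eta_2\}$. The net emulates the machine, and the machine emulates $\cA$, with total error at most $\delta$. The last sentence of the theorem is the case $b=n+1$, with $\epsilon/2$ in place of $\epsilon$. The properties in Remark \ref{extras} are read off from the two constructions.
\end{proof}

\subsection{Additional comments on the emulation}

As in \cite{AS,AKMSS}, the net is designed for the algorithm that it emulates. Theorem \ref{pos} says nothing about standard architectures with random initialization. It shows that, above the Shannon limit, a negative result for an efficiently learnable problem must use something beyond the noise level and the batch size.

Our nets use the ReLU and a scaled linear output, where \cite{AS} uses a purpose-built activation. The emulation uses polynomially more samples than $\cA$, and the tables of the inner code grow rapidly as $\epsilon$ decreases. The proof also relies on the noise being random, so it does not cover the small worst-case perturbations allowed in \cite[Theorem 2]{AS}.

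The width of the transition remains open. Theorem \ref{neg} rules out poly-time learning of parities already when $\SNR\le2n\ln2-\omega(\sqrt{n\log n})$. We do not know whether universality holds this close to $2n\ln2$.

\begin{thebibliography}{AKM+21}

\bibitem[AB22]{AB} E.~Abbe and E.~Boix-Adser\`a, \emph{On the non-universality of deep learning: quantifying the cost of symmetry}, NeurIPS, 2022. arXiv:2208.03113.

\bibitem[AKM+21]{AKMSS} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon and N.~Srebro, \emph{On the power of differentiable learning versus PAC and SQ learning}, NeurIPS, 2021. arXiv:2108.04190.

\bibitem[AS20]{AS} E.~Abbe and C.~Sandon, \emph{Poly-time universality and limitations of deep learning}, arXiv:2001.02992, 2020. Journal version in Comm. Pure Appl. Math., 2023. Theorem numbers refer to the arXiv version.

\bibitem[Ahl86]{Ahl} R.~Ahlswede, \emph{Arbitrarily varying channels with states sequence known to the sender}, IEEE Trans. Inform. Theory 32, 1986.

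\bibitem[BS26]{BS} D.~Barzilai and O.~Shamir, \emph{Limitations of SGD for multi-index models beyond statistical queries}, arXiv:2602.05704, 2026.

\bibitem[Cos83]{Cos} M.~Costa, \emph{Writing on dirty paper}, IEEE Trans. Inform. Theory 29, 1983.

\bibitem[ESZ05]{ESZ} U.~Erez, S.~Shamai and R.~Zamir, \emph{Capacity and lattice strategies for canceling known interference}, IEEE Trans. Inform. Theory 51, 2005.

\bibitem[FT21]{FT} V.~Feldman and K.~Talwar, \emph{Lossless compression of efficient private local randomizers}, ICML, 2021.

\bibitem[GP80]{GP} S.~Gel'fand and M.~Pinsker, \emph{Coding for channel with random parameters}, Problems of Control and Information Theory 9, 1980.

\bibitem[GI05]{GI} V.~Guruswami and P.~Indyk, \emph{Linear-time encodable/decodable codes with near-optimal rate}, IEEE Trans. Inform. Theory 51, 2005.

\bibitem[HV93]{HV} T.~S. Han and S.~Verd\'u, \emph{Approximation theory of output statistics}, IEEE Trans. Inform. Theory 39, 1993.

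\bibitem[HJMR10]{HJMR} P.~Harsha, R.~Jain, D.~McAllester and J.~Radhakrishnan, \emph{The communication complexity of correlation}, IEEE Trans. Inform. Theory 56, 2010.

\bibitem[HPH19]{HPH} M.~Havasi, R.~Peharz and J.~M. Hern\'andez-Lobato, \emph{Minimal random code learning: getting bits back from compressed model parameters}, ICLR, 2019.

\bibitem[Jus72]{Jus} J.~Justesen, \emph{A class of constructive asymptotically good algebraic codes}, IEEE Trans. Inform. Theory 18, 1972.

\bibitem[KLN+11]{KLNRS} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova and A.~Smith, \emph{What can we learn privately?}, SIAM J. Comput. 40, 2011.

\bibitem[Kea98]{Kea} M.~Kearns, \emph{Efficient noise-tolerant learning from statistical queries}, J. ACM 45, 1998.

\bibitem[LV06]{LV} T.~Liu and P.~Viswanath, \emph{Opportunistic orthogonal writing on dirty paper}, IEEE Trans. Inform. Theory 52, 2006.

\bibitem[Sha49]{Sha} C.~E. Shannon, \emph{Communication in the presence of noise}, Proc. IRE 37, 1949.

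\bibitem[SVW16]{SVW} J.~Steinhardt, G.~Valiant and S.~Wager, \emph{Memory, communication, and statistical queries}, COLT, 2016.

\bibitem[VV86]{VV} L.~Valiant and V.~Vazirani, \emph{NP is as easy as detecting unique solutions}, Theoret. Comput. Sci. 47, 1986.

\end{thebibliography}

\end{document}
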